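# Locally Fair PageRank: Limits of Attribute-Oblivious Summaries and Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field estimate of Neighborhood Locally Fair PageRank (LFPR$_N$) uses only in-degrees and group labels, so one small summary of a network serves every sensitive attribute. We study how large such a summary must be to guarantee $\ell_1$ error $\varepsilon$ on $n$ nodes. The restart probability is fixed, and each group's target is its population share.

For Uniform Locally Fair PageRank (LFPR$_U$), $\tilde O(n/\varepsilon^2)$ bits serve all attributes at once, however small the minority. On directed graphs this is optimal up to logarithms for $\varepsilon$ between $n^{-1/2}$ and a small constant. For LFPR$_N$, a sufficiently small constant error requires $\Omega(nd)$ bits on undirected graphs of maximum degree $d$, for every $d\le n$ above a constant. This is essentially the whole graph. With a smaller error constant, the bound survives free access to all degree-class statistics and any fixed number of refinement steps.

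Finally, suppose that no LFPR$_N$ score exceeds $K$ times the average. For small constant error, the optimal size exponent tends to $1+\theta$ as $K\to\infty$, where $\theta$ is the exponent of the Ruzsa–Szemerédi problem for linear-size induced matchings.

## I. Introduction

A network is often ranked under several sensitive attributes, and some of them become available only after the network has been processed. Locally Fair PageRank (LFPR) [1] builds the attribute into the transition matrix. Each new attribute therefore calls for a new computation over all $m$ edges.

Kumar, Dixit and Saxena [2] replace this computation by a mean-field estimate, optionally followed by a One-Step Refinement (ORF). Their LFPR$_N$ estimate depends on the graph only through its in-degrees. The three attributes they study on the Pokec network, for example, can all be handled from the same $n$ numbers. The estimate works well in their experiments, but its derivation assumes an uncorrelated network.

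We ask how far this approach can be improved. The in-degree sequence may be replaced by any summary computed before the attribute is known, and the mean-field formula by any decoder. The two LFPR variants have the same asymptotic costs in [2], but here they behave very differently. For a fixed restart probability and proportional fairness targets, we prove the following.

- **LFPR$_U$ has near-linear summaries.** On any directed graph, $\tilde O(n/\varepsilon^2)$ bits give error $\varepsilon$ for all attributes simultaneously (Theorem 2). For $n^{-1/2}\le\varepsilon\le\varepsilon_U$, where $\varepsilon_U$ is a constant, $\Omega(n/\varepsilon^2)$ bits are necessary (Theorem 4).
- **LFPR$_N$ is incompressible in the worst case.** For small constant error, no summary beats the adjacency lists by more than a logarithmic factor. This holds for undirected graphs and equal groups, even if the decoder knows the degree classes and its output is refined by ORF (Theorem 3).
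- **With bounded scores, LFPR$_N$ is governed by induced matchings.** We bound the summary size above and below by Ruzsa–Szemerédi densities (Theorems 1 and 3). For small constant error, the two exponents coincide as the score bound grows (Theorem 5).

## II. Related Work

Tsioutsiouliklis et al. [1] introduced both LFPR variants. FairRARI [3] is a more recent iterative method for fair PageRank. The estimates of [2] extend the degree-class analysis of Fortunato et al. [4]. For ordinary PageRank, Avrachenkov et al. [5] prove a mean-field approximation on classes of undirected random graphs. We know of no earlier bounds on summaries that guarantee LFPR accuracy for an attribute chosen later.

Our model resembles the sketching of cuts and quadratic forms [6], where a vertex set is also revealed after compression. The closest methodological precedent is due to Goel, Kapralov and Khanna [7], who relate matching covers to Ruzsa–Szemerédi graphs in both directions. Lemma 2 adapts their duality-and-sampling strategy to PageRank flows, whose values range over many scales. Ruzsa–Szemerédi graphs also give lower bounds for hypergraph sketches [8].

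We further use multilevel Monte Carlo [9], Yurinskii's martingale method [10], two-lifts [11], and tensor powers of induced matchings as in Pratt [12]. Table I compares the estimators.

**Table I. Estimators of locally fair PageRank.**

| Method | Reads the graph for each attribute | Reaches any prescribed error |
|---|---|---|
| Iterated LFPR [1] | Yes | Yes |
| Mean-field LFPR$_N$ [2] | No | No |
| Mean-field LFPR$_U$ and ORF [2] | Yes | No |
| Theorem 1 (LFPR$_N$) | No | Yes, for bounded scores |
| Theorem 2 (LFPR$_U$) | No | Yes |

## III. Preliminaries

### A. Locally Fair PageRank

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and no parallel arcs. An undirected edge counts as two arcs. Vectors are rows, $\|\cdot\|$ is the $\ell_1$ norm, and $x(S)=\sum_{v\in S}x(v)$. The $\ell_1$ error equals $n$ times the UtilityLoss of [2].

An *attribute* $\sigma$ partitions $V$ into nonempty groups $R$ (red) and $B$ (blue). As in the experiments of [2], group $g$ has target $\alpha_g=|g|/n$. We write $\phi=\alpha_R$. The fair teleportation vector $\mu$ is then uniform. Fix the restart probability $\gamma\in(0,1)$ and put $\lambda=1-\gamma$. Hidden constants may depend on $\gamma$.

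In LFPR$_N$, node $u$ divides probability $\alpha_g$ equally among its $\operatorname{out}_g(u)$ out-neighbors in $g$. If it has none, it divides $\alpha_g$ over all of $g$. This defines $P_N$.

For LFPR$_U$, let $\nu_u$ be the uniform distribution on the $d_u$ out-neighbors of $u$, with $\nu_u=0$ for a sink. The rule of [1] can be written as

$$P_L[u,\cdot]=a(\nu_u(R))\,\nu_u,\qquad a(y)=\min\Big\{\frac{\phi}{y},\frac{1-\phi}{1-y}\Big\}\in(0,1],$$

$$xP_U=xP_L+\sum_g\big(\alpha_g x(V)-(xP_L)(g)\big)\frac{\mathbf 1_g}{|g|}.\tag{1}$$

The score vectors $p_N$ and $p_U$ are the fixed points of $\Phi_N(x)=\gamma\mu+\lambda xP_N$ and $\Phi_U(x)=\gamma\mu+\lambda xP_U$. ORF is one application of the relevant map.

### B. Induced Matchings and a Counting Bound

A matching is *induced* if no other edge joins two of its endpoints. For $0<c\le1$, let $\mathrm{RS}(n,c)$ be the largest number of edge-disjoint induced matchings of size at least $cN$ in a bipartite graph with $N\le n$ nodes per side. The *Ruzsa–Szemerédi exponent* is

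$$\theta=\lim_{c\to0}\limsup_{n\to\infty}\frac{\log \mathrm{RS}(n,c)}{\log n}.$$

The published bounds known to us leave $\theta$ anywhere in $[0,1]$; see [12].

Both lower bounds use a standard inequality.

**Lemma 1.** *Let $\xi$ be a uniformly random sign vector. Let $w$ be a function of an $s$-bit string, which may depend on $\xi$, and of randomness independent of $\xi$. If $\|w\|_2^2\le J$ always, then $\mathbb E\langle w,\xi\rangle\le\sqrt{2Js\ln2}$.*

*Proof.* Fix the independent randomness. Then $w$ is one of at most $2^s$ fixed vectors $w'$, each satisfying $\mathbb E e^{y\langle w',\xi\rangle}\le e^{y^2J/2}$. Summing over them and applying Jensen's inequality gives $y\,\mathbb E\langle w,\xi\rangle\le s\ln2+y^2J/2$. Optimize over $y>0$. ∎

## IV. Problem Formulation

A *scheme* consists of an encoder and a decoder. Both know $V$, and both may be randomized. The encoder sees $G$ but not $\sigma$, and writes a summary of $s$ bits. The decoder sees the summary and $\sigma$, and outputs a vector.

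The scheme has *error $\varepsilon$* on a class of instances $(G,\sigma)$ if, on each instance, its output is within $\varepsilon$ of the score vector with probability at least $2/3$. It is *simultaneous* if, for each $G$, with probability at least $2/3$ it succeeds on all attributes in the class at once. Our upper bounds are simultaneous. Our lower bounds need only the weaker guarantee and allow unlimited computation.

The mean-field estimate of [2] for $u\in g$ is

$$\hat p_N(u)=\frac{\gamma}{n}+\lambda\alpha_g\frac{k_{u,\mathrm{in}}}{\sum_{v\in g}k_{v,\mathrm{in}}},$$

where $k_{u,\mathrm{in}}$ is the in-degree. It is a scheme with $O(n\log n)$ bits.

### A. A Summary for LFPR$_N$

Call an instance *$K$-flat* if $p_N(v)\le K/n$ for every $v$. Define the flow on an arc $(u,v)$ with $v\in g$ by

$$f_\sigma(u,v)=\frac{\lambda\alpha_g\,p_N(u)}{\operatorname{out}_g(u)}.$$

The total flow is at most $1$. In a $K$-flat instance, at most $K/n$ enters any node and at most $K/n$ leaves it. We first find one vector that nearly dominates all these flows.

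**Lemma 2 (Common flow envelope).** *Let $K\ge1$, $\eta\in(0,1)$, and let $L\ge1$ be an integer. Put $F=(2Kn/\eta)^{1/L}$ and $t_0=\mathrm{RS}(n,\eta/(16KL))$. For every $G$ there is $z\in\mathbb R_{\ge0}^E$ with $\|z\|=O(FLt_0/\eta)$ such that $\|(f_\sigma-z)_+\|\le\eta$ for every $K$-flat $\sigma$.*

*Proof.* Put $\beta=\eta/(4L)$, $t=\lfloor4t_0/\beta\rfloor+1$ and $\tau=2Ft$. Suppose no $z\ge0$ with $\|z\|\le\tau$ works.

The loss is convex in $z$. By the minimax theorem, there is a distribution on $K$-flat attributes under which $\mathbb E\|(f_\sigma-z)_+\|>\eta$ for every such $z$. Take $z=\tau\bar f$, where $\bar f=\mathbb Ef_\sigma$. Call an arc $e$ *exceptional* for $\sigma$ if $f_\sigma(e)>\tau\bar f(e)$. Exceptional arcs carry expected flow greater than $\eta$.

Arcs with flow at most $\eta/(2n^2)$ carry at most $\eta/2$ in total. The remaining range $(\eta/(2n^2),K/n]$ splits into $L$ bands of the form $(y,Fy]$. Hence we can fix a band and a color $g$ with the following property. The set $X_\sigma$ of exceptional arcs whose flow lies in the band and whose head has color $g$ satisfies $\mathbb Ef_\sigma(X_\sigma)\ge\beta$.

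Let $E_\sigma\supseteq X_\sigma$ consist of all arcs with head of color $g$ and flow above $y$. All arcs from one node into one group carry equal flow. Therefore:

> (∗) If an arc of $G$ shares its tail with an arc of $E_\sigma$ and its head with an arc of $E_\sigma$, then it belongs to $E_\sigma$.

Draw $\sigma_1,\dots,\sigma_t$ independently and set $X_i'=X_{\sigma_i}\setminus\bigcup_{j\ne i}E_{\sigma_j}$. Given $\sigma_i$ and $e\in X_{\sigma_i}$, Markov's inequality gives, for $j\ne i$,

$$\Pr[e\in E_{\sigma_j}]\le \bar f(e)/y<F/\tau=1/(2t).$$

Thus $\mathbb Ef_{\sigma_i}(X_i')\ge\beta/2$. This flow is at most $1$, so it reaches $\beta/4$ with probability at least $\beta/4$. Fix an outcome in which it does so for at least $\beta t/4>t_0$ indices.

View arcs as edges between a tail copy and a head copy of $V$. For each such index, $(n/K)f_{\sigma_i}$ restricted to $X_i'$ is a fractional matching. By integrality of the bipartite matching polytope, $X_i'$ contains a matching $M_i$ of size at least $\beta n/(4K)=\eta n/(16KL)$.

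For $j\ne i$, the matching $M_j$ avoids $E_{\sigma_i}\supseteq M_i$. So these matchings are disjoint, and by (∗) each is induced in their union. This contradicts the definition of $t_0$. ∎

**Theorem 1.** *Let $K\ge1$, $\varepsilon\in(0,1)$, $\eta=\gamma\varepsilon/8$, and let $L\ge1$ be an integer. On $K$-flat instances, LFPR$_N$ has a simultaneous scheme with error $\varepsilon$ whose size in bits is*

$$O\Big(KL\,\eta^{-5}\,(Kn/\eta)^{1/L}\; n\,\mathrm{RS}\big(n,\tfrac{\eta}{16KL}\big)\log n\Big).$$

*Proof.* Take $z$ from Lemma 2 and put $S=n/\eta^2$. Let $\pi_e$ be $\min\{1,\max\{Sz_e,1/n\}\}$ rounded up to a power of two. Form $H$ by keeping each arc independently with probability $\pi_e$. A kept arc has weight $w_e=1/\pi_e$, and other arcs have $w_e=0$.

The summary consists of $J=\lceil4K/\eta^2\rceil$ independent copies of $H$. It has at most $2J(S\|z\|+n)$ arcs in expectation, and each takes $O(\log n)$ bits.

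Given $\sigma$, let $P_H$ be the LFPR$_N$ matrix of $H$, with each $\alpha_g$ divided in proportion to the weights. The decoder outputs the PageRank vector $\hat p$ of the average $\bar P$ of the $J$ matrices.

Fix a $K$-flat $\sigma$ and write $p=p_N$, $f=f_\sigma$. For $I\subseteq E$ put $\operatorname{err}(I)=|\sum_{e\in I}f_e(w_e-1)|$. Let $I_{u,g}$ be the set of arcs from $u$ into $g$, and $I_v$ the set of arcs into $v$.

If $I_{u,g}$ is empty, the rows $P_H[u,\cdot]$ and $P_N[u,\cdot]$ agree on $g$. Otherwise, the restriction of $\lambda p(u)P_H[u,\cdot]$ to $g$ has mass $f(I_{u,g})$, and $(f_ew_e)_{e\in I_{u,g}}$ is a nonnegative multiple of it. These two vectors are therefore at distance $\operatorname{err}(I_{u,g})$. Hence

$$Z_H:=\lambda\|p(P_H-P_N)\|\le\sum_{u,g}\operatorname{err}(I_{u,g})+\sum_v\operatorname{err}(I_v).$$

Each sum runs over a partition of $E$ into at most $2n$ classes. Write $f=f^\circ+(f-z)_+$ with $f^\circ=\min\{f,z\}$.

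- Since $\mathbb E|w_e-1|\le2$, the second part contributes at most $2\eta$ to each sum in expectation.
- Since $\operatorname{Var}(f^\circ_ew_e)\le f^\circ_e/S$, the first part contributes at most $\sum_I\sqrt{f^\circ(I)/S}\le\sqrt{2n/S}=\sqrt2\,\eta$.

So $\mathbb EZ_H\le7\eta$.

Let $\bar Z$ be the average of $Z_H$ over the copies. Resampling the arcs leaving $u$ in one copy changes $\bar Z$ by at most $2p(u)/J$, and $\sum_up(u)^2\le K/n$. The bounded differences inequality gives

$$\Pr[\bar Z>8\eta]\le\exp\big(-\eta^2nJ/(2K)\big)\le e^{-2n}.$$

A union bound over at most $2^n$ attributes costs less than $1/10$. Allowing five times the expected size costs at most $1/5$. Finally, $\hat p-p=\lambda(\hat p-p)\bar P+\lambda p(\bar P-P_N)$ gives $\|\hat p-p\|\le\bar Z/\gamma\le\varepsilon$. ∎

### B. A Summary for LFPR$_U$

For LFPR$_U$, ordinary PageRank already dominates the scores of every attribute. Let $P$ have rows $\nu_u$. Teleportation and residual redistribution together give a node of $g$ at most $\gamma/n+\lambda\alpha_g/|g|=1/n$. Since $P_L\le P$ entrywise,

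$$p_U\le\omega^0:=\mu\sum_{j\ge0}\lambda^jP^j,\qquad 1\le\|\omega^0\|\le1/\gamma.\tag{2}$$

The remaining difficulty is the factor $a(\nu_u(R))$. Estimating it separately at every node would take on the order of $1/\phi$ sampled neighbors per node, or more. We avoid this by storing many small neighborhood samples and few large ones.

**Theorem 2.** *For $n^{-1/2}\le\varepsilon<1$, LFPR$_U$ has a simultaneous scheme with error $\varepsilon$ on all directed graphs and all attributes. It uses $O(n\varepsilon^{-2}\log^5n)$ bits and $O(n\varepsilon^{-2}\log^4n)$ arithmetic operations per attribute.*

For smaller $\varepsilon$, the adjacency matrix itself has fewer than $n/\varepsilon^2$ bits.

*Proof.* **Encoder.** Store a vector $\omega$ of powers of two with $\omega^0\le\omega\le4\omega^0$. The *levels* are $k=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. Let $\Lambda=O(\log n)$ be $\|\omega\|$ times the number of levels. Set

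$$\eta=\frac{\gamma\varepsilon}4,\qquad T=\Big\lceil\frac1\gamma\ln\frac2\varepsilon\Big\rceil,\qquad S=\frac{720\Lambda\, n\ln(16nT)}{\eta^2}.$$

Let $u$ be a non-sink. A *$k$-sample* $\hat\nu_k$ of $u$ is $\nu_u$ itself if $d_u\le k$. Otherwise it is the empirical distribution of $k$ independent draws from $\nu_u$. It is described by $k_u=\min\{k,d_u\}$ node names and satisfies

$$\mathbb E\hat\nu_k=\nu_u,\qquad\mathbb E\|\hat\nu_k\|_2^2\le2/k_u.$$

Put $n_{u,k}=S\omega(u)/k_u$. A *block* has $\lceil n_{u,k}\rceil$ slots for each non-sink $u$ and each level $k$. Each slot is filled independently with probability $n_{u,k}/\lceil n_{u,k}\rceil$. A filled slot stores $u$, $k$ and three independent samples $\hat\nu_k,\hat\nu_{k/2},\hat\nu_k'$. The middle sample is omitted when $k=1$.

A block takes $O(S\Lambda)$ words of $O(\log n)$ bits in expectation. The encoder stores $T$ independent blocks.

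**One multiplication.** Fix $\sigma$ and a vector $0\le x\le\omega$. Rename the groups so that $\phi\le1/2$.

As a function of $\sqrt y$, the coefficient $a(y)$ has slope of magnitude $2\phi/y^{3/2}$ for $y>\phi$, and at most $2\sqrt\phi/(1-\phi)$ for $y<\phi$. Both are at most $2/\sqrt\phi$. For $y=\nu_u(R)>0$ and $\hat y=\hat\nu_k(R)$, we have $\mathbb E(\sqrt{\hat y}-\sqrt y)^2\le\mathbb E(\hat y-y)^2/y\le1/k$. Thus

$$\mathbb E\big(a(\hat y)-a(y)\big)^2\le\frac4{\phi k},\tag{3}$$

and this is trivial if $y=0$.

For a filled slot put $D_{u,k}=a(\hat\nu_k(R))-a(\hat\nu_{k/2}(R))$, omitting the second term when $k=1$. Samples at the top level are exact, so $\sum_k\mathbb ED_{u,k}=a(\nu_u(R))$. Also $|D_{u,k}|\le1$, and together with (3) this gives $\mathbb ED_{u,k}^2\le24/(\phi k)$.

Let $\bar D_{u,k}$ be $D_{u,k}$ clipped to $[-\tau_k,\tau_k]$, where $\tau_k=72\Lambda/(\phi k\eta)$. Clipping changes the mean by at most $\mathbb ED_{u,k}^2/\tau_k\le\eta/(3\Lambda)$.

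Each filled slot contributes the vector

$$Y=\frac{x(u)}{n_{u,k}}\,\bar D_{u,k}\,\hat\nu_k',$$

and an empty slot contributes $Y=0$. Let $\Psi(x)$ be the sum over the block. By independence of $\hat\nu'_k$ and the clipping bound, $\|\mathbb E\Psi(x)-xP_L\|\le\eta/3$. Since $x(u)/n_{u,k}\le k_u/S$,

$$\|Y\|\le c_1:=\frac{72\Lambda}{S\phi\eta},\qquad\sum\mathbb E\|Y\|^2\le c_2:=\frac{24\Lambda}{S\phi},\qquad\sum\mathbb E\|Y\|_2^2\le\frac{2\Lambda}S.$$

Let $Z=\|\Psi(x)-\mathbb E\Psi(x)\|$. The last bound and Cauchy–Schwarz give $\mathbb EZ\le\sqrt{2n\Lambda/S}\le\eta/3$.

Reveal the independent vectors $Y$ one at a time. Given the past, the next conditional expectation of $Z$ is a $1$-Lipschitz function of the next $Y$. The martingale increment is therefore at most $2c_1$ in absolute value, and its conditional variance is at most $\mathbb E\|Y\|^2$. Freedman's inequality [13] gives

$$\Pr[Z-\mathbb EZ>\eta/3]\le\exp\Big(-\frac{(\eta/3)^2}{2c_2+\frac43c_1(\eta/3)}\Big)=\exp\Big(-\frac{S\phi\eta^2}{720\Lambda}\Big).$$

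Since $\phi n=|R|$, we conclude that

$$\Pr\big[\|\Psi(x)-xP_L\|>\eta\big]\le(16nT)^{-|R|}.\tag{4}$$

**Decoder.** Start from $x_0=0$. In round $i$, evaluate $\Phi_U(x_{i-1})$ through (1), replacing $x_{i-1}P_L$ by the estimate $\Psi(x_{i-1})$ from block $i$. Clip the result entrywise to $[0,\omega]$ to obtain $x_i$. Output $x_T$.

For fixed $\sigma$, the vector $x_{i-1}$ is independent of block $i$, so (4) applies. At most $2n^j$ attributes have a smaller group of size $j$. The probability that any round fails for any attribute is at most

$$\sum_{j\ge1}2n^j\,T\,(16nT)^{-j}\le2/15.$$

Allowing five times the expected size costs at most another $1/5$.

By (2), clipping cannot increase the distance to $p_U$. When no round fails, $\|x_i-p_U\|\le\lambda\|x_{i-1}-p_U\|+2\eta$. Hence $\|x_T-p_U\|\le\lambda^T+2\eta/\gamma\le\varepsilon$. The number of stored words and the decoding work are both $O(TS\Lambda)=O(n\varepsilon^{-2}\log^4n)$. ∎

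## V. Lower-Bound Analysis

### A. Lower Bounds for LFPR$_N$ and Its Refinement

To cover both stages of [2], we strengthen the decoder. In a *$q$-refined scheme*, it also receives the *class statistics* of $(G,\sigma)$. These are the degree class of every node (its group and its group-specific degrees) and the number of edges between every two classes. If the decoder outputs $\hat x$, the error is measured on $\Phi_N^q(\hat x)$, computed in the true graph. Ordinary schemes are $0$-refined, and ORF corresponds to $q=1$.

Put $\kappa=\gamma\lambda^2(\lambda/4)^q/48$ and $\varepsilon_q=\kappa/8$.

**Theorem 3.** *Fix integers $q\ge0$ and $k\ge1$; hidden constants may depend on them. The following bounds hold for $q$-refined LFPR$_N$ schemes with error $\varepsilon_q$.*

*(a) There is $d_0$ such that, for $d_0\le d\le n$, graphs with at most $n$ nodes and maximum degree at most $d$ require $\Omega(nd)$ bits.*

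*(b) Suppose a bipartite graph with $N$ nodes per side has $t$ edge-disjoint induced matchings of size $r$. Then, for some $K=O((N/r)^k)$, the $K$-flat instances with $\Theta(N^k)$ nodes require $r^k\min\{t^k,N^{k-1}\}/50$ bits.*

*Both bounds hold on undirected graphs with $\phi=1/2$ in which every node has neighbors in both groups.*

The construction hides one bit in each matching edge. Coloring the endpoints of one induced matching red forces the walk across its edges. Extra nodes dilute the flow from all other matchings, which keeps the bits readable and the scores flat.

A *shielded $(r,t)$-system* is a graph on $X\cup Y\cup W$. Its edges between $X$ and $Y$ are partitioned into induced matchings $M_1,\dots,M_t$ of size $r$. All other edges join $W$ to $X\cup Y$. Let $W_i$ be the set of nodes of $W$ with no neighbor in $V(M_i)$. For some $\Delta\ge1$ we require:

- **(S1)** Every node has at most $\Delta$ neighbors in $X\cup Y$.
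- **(S2)** For every $i$, each node of $(X\cup Y)\setminus V(M_i)$ has at least $\Delta/4$ neighbors in $W_i$.

**Lemma 3.** *Take a shielded $(r,t)$-system with $N_0$ nodes and an integer $\ell\ge1$. Put $b=N_0\lceil\max\{2q+6,\,384/(\gamma\lambda^2)\}\rceil$. There is a class of undirected instances on which every $q$-refined scheme with error $\varepsilon_q$ needs $\ell tr/50$ bits. Each instance has $6b\ell$ nodes, maximum degree below $6b$, $\phi=1/2$, and all scores at most $2/(r\ell)$. Every node has neighbors in both groups.*

*Proof.* We first treat $\ell=1$.

**Graph.** Give each edge $uv$ with $u\in X$ and $v\in Y$ a sign $\xi_{uv}$. Build the *core* as follows.

- Replace each node $x\in X\cup Y$ by two *copies* $x^+,x^-$, both joined to the neighbors of $x$ in $W$.
- Replace $uv$ by the edges $u^+v^{\xi_{uv}}$ and $u^-v^{-\xi_{uv}}$.
- For $v\in Y$, attach to $v_0^\pm:=v^\pm$ a path of new *tail nodes* $v_1^\pm,\dots,v_{q+2}^\pm$.

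The core, including $W$, has at most $b$ nodes. Add a set $Z$ that brings this count to $2b$. Then add sets $A,D,C$ of sizes $b,b,2b$. Join $A$ completely to all nodes outside $A$. Join $D$ completely to $\{u^+:u\in X\}$. Make $C$ a clique and join it completely to $W\cup Z$.

**Attributes.** In $\sigma_i$, the copies of $V(M_i)$, all tail nodes, $W_i$ and $C$ are red. The rest of the core, $A$ and $D$ are blue. Color $Z$ so that the core and $Z$ together have $b$ nodes of each color. Then $\phi=1/2$, and $\sigma_i$ does not depend on $\xi$.

The class statistics do not depend on $\xi$ either. Changing a sign exchanges a neighbor for its other copy, which has the same color. Moreover, $v^+$ and $v^-$ lie in the same class for every $v\in Y$.

Let $Q$ consist of the red copies and the tail nodes. The following facts hold.

- Every node has at least $b$ blue neighbors.
- Every node of $A\cup C\cup W\cup Z$ has at least $b$ red neighbors.
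- Every blue copy has at least $\Delta/4$ red neighbors.
- Every node of $D$ has exactly $r$ red neighbors.
- The set $Q$ induces disjoint paths, each with at least one edge, and has no red neighbors outside $Q$. This uses that $M_i$ is induced and the definition of $W_i$.

In particular, every node has neighbors of both colors, and $p=p_N$ satisfies

$$p(y)=\frac{\gamma}{6b}+\frac\lambda2\sum_{x\sim y}\frac{p(x)}{\operatorname{out}_g(x)}\qquad(y\in g).\tag{5}$$

**Flatness.** By (5), every blue node has score at most $1/(2b)$. Thus $\gamma/6\le p(D)\le1/2$. For red $y$, split the right side of (5) into four parts.

1. Teleportation and $A\cup C\cup W\cup Z$ contribute at most $1/(2b)$.
2. There are at most $2\Delta$ blue copies adjacent to $y$. They contribute at most $\frac12\cdot2\Delta\cdot\frac1{2b}\cdot\frac4\Delta=2/b$.
3. The set $D$ contributes $c=\lambda p(D)/(2r)$ if $y=u^+$ with $u\in X$, and nothing otherwise. Here $\gamma\lambda/(12r)\le c\le1/(4r)$.
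4. The set $Q$ contributes only if $y\in Q$.

Red nodes outside $Q$ therefore have score at most $5/(2b)$. Let $p^*=\max_{y\in Q}p(y)/\operatorname{out}_R(y)$. Applying (5) at a maximizer gives $p^*\le5/(2b)+1/(4r)+p^*/2$. Scores in $Q$ are then at most $2p^*\le10/b+1/r$. Since $b\ge10r$, all scores are at most $2/r$.

**Signal.** Fix $uv\in M_i$. Consider the path of $Q$ that starts at $u^+$ and the one that starts at $u^-$. Index each by $-1,0,\dots,q+2$. Let $\delta_j$ be the score at position $j$ of the first path minus that of the second. Let $\Gamma$ be the simple random walk matrix of this path. Subtracting the equations (5) gives

$$\delta=e+\tfrac\lambda2\,\delta\,\Gamma,$$

where $e$ collects the differences of parts 1–3. Part 1 cancels. Hence $|e_{-1}-c|\le2/b$, $|e_0|\le2/b$, and $e_j=0$ for $j\ge1$.

The matrix $\sum_{j\ge0}(\lambda\Gamma/2)^j$ has entries in $[0,2]$, and its $(-1,0)$ entry is at least $\lambda/2$. As $b\ge384r/(\gamma\lambda^2)$,

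$$\delta_0\ge\frac{\lambda c}2-\frac8b\ge\frac{\gamma\lambda^2}{48r}.$$

The equations for $j\ge1$ have nonnegative coefficients and a single source term, $(\lambda/4)\delta_0$ at $j=1$. Their Neumann series gives $\delta_q\ge(\lambda/4)^q\delta_0$. Therefore

$$\xi_{uv}\big(p(v_q^+)-p(v_q^-)\big)\ge\kappa/r.\tag{6}$$

**Refinement.** For any vector $x$, put $\partial_j(x)=x(v_j^+)-x(v_j^-)$ for $j\ge0$. The only neighbors of a tail node outside its path are the nodes of $A$, whose contributions cancel. So for $j\ge1$,

$$\partial_j(\Phi_Nx)=\tfrac\lambda2\sum_{j'\ge0}\partial_{j'}(x)\,\Gamma[j',j].$$

Only $j'=j\pm1$ contribute. By induction on $h$, for all $j\ge h$ the quantity $\partial_j(\Phi_N^hx)$ is a function of $x$ that does not involve $\xi$. In particular, $\partial_q(\Phi_N^q\hat x)$ can be computed from the decoder's output alone.

**Counting.** Take the disjoint union of $\ell$ such graphs with independent uniform signs, and color each by $\sigma_i$. Since every node has neighbors in both groups, the scores of each component are simply divided by $\ell$.

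Run the decoder on each $\sigma_i$. For every $uv\in M_i$ in every component, let $w_{uv}\in\{\pm1\}$ be the sign of $\partial_q(\Phi_N^q\hat x)$, taking $+1$ at zero. The class statistics are fixed, so $w$ depends only on the summary and the decoder's randomness.

By (6), each wrong sign adds at least $\kappa/(r\ell)$ to the error, on its own pair of nodes. A successful run therefore gets at most $1/8$ of its $r\ell$ signs wrong. Hence

$$\mathbb E\langle w,\xi\rangle\ge\Big(\frac23\cdot\frac34-\frac13\Big)\ell tr=\frac{\ell tr}6.$$

Lemma 1 with $J=\ell tr$ gives $s\ge\ell tr/(72\ln2)\ge\ell tr/50$. ∎

*Proof of Theorem 3.* (a) Let $N=2^j-1\ge3$. Let $X,Y,W_X,W_Y$ be copies of $\mathbb F_2^j\setminus\{0\}$, and put $W=W_X\cup W_Y$. Join $X$ completely to $Y$, and regard each of these edges as a matching. Join $x\in X$ to $w\in W_X$ when $\langle x,w\rangle=1$, and do the same for $Y$ and $W_Y$.

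For distinct nonzero $x,x'$, exactly $2^j/4$ vectors $w$ satisfy $\langle x,w\rangle=1$ and $\langle x',w\rangle=0$. This is therefore a shielded $(1,N^2)$-system with $\Delta=N$ and $N_0=4N$. Choose $N$ as large as possible subject to $6b\le d$, and take $\ell=\lfloor n/(6b)\rfloor$. Lemma 3 gives $\ell N^2/50=\Omega(nd)$.

(b) Let $X$ and $Y$ be the sets of $k$-tuples from the two sides of the given graph. For $\mathbf i\in[t]^k$, let $M_{\mathbf i}$ match $x$ to $y$ when $x_jy_j\in M_{i_j}$ for every $j$. These matchings have size $r^k$. Checking each coordinate shows that they are disjoint and induced in their union. Keep $\min\{t^k,N^{k-1}\}$ of them, and set $\Delta=N^{k-1}$.

For each side, each coordinate $j$, and each original node $z$ on that side, add $\Delta$ nodes to $W$. Join them to the $\Delta$ tuples on that side whose $j$th coordinate is $z$. Then (S1) holds.

A tuple $x\notin V(M_{\mathbf i})$ has a coordinate with $x_j\notin V(M_{i_j})$. The $\Delta$ nodes added for $(j,x_j)$ are neighbors of $x$ in $W_{\mathbf i}$, so (S2) holds. Apply Lemma 3 with $N_0=(2k+2)N^k$ and $\ell=1$. The instances are $K$-flat for $K=12b/r^k=O((N/r)^k)$. ∎

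### B. Lower Bound for LFPR$_U$

**Theorem 4.** *Let $\varepsilon_U=\gamma\lambda^2/720$ and $n^{-1/2}\le\varepsilon\le\varepsilon_U$. Every LFPR$_U$ scheme with error $\varepsilon$ on directed graphs with at most $n$ nodes needs $\Omega(n/\varepsilon^2)$ bits, even for $\phi=1/2$.*

*Proof.* Put $N=\lfloor n/6\rfloor$ and $d=\lfloor(\varepsilon_U/\varepsilon)^2\rfloor$. The hypotheses imply $N\ge800$ and $1\le d\le N$.

Take a $d$-regular bipartite graph with sides $X,Y$ of size $N$, and give its edges independent uniform signs $\xi_{uv}$. Replace each node by two copies. Replace each edge $uv$, with $u\in X$, by the arcs $u^+\to v^{\xi_{uv}}$ and $u^-\to v^{-\xi_{uv}}$. Add $2N$ isolated nodes.

For $h\in\{\pm1\}^X$, color the nodes $u^{h_u}$ and the isolated nodes red, and all other nodes blue. Each copy of a node of $X$ sends $1/(2d)$ along each of its arcs and residual $1/2$ to the red group. All other nodes are sinks.

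The copies of $X$ have no incoming arcs, and their total score is at least $\gamma/3$. So $p_U(u^+)-p_U(u^-)=\beta h_u$, where $\beta\ge\gamma\lambda/(18N)$ does not depend on $u$. It follows that

$$p_U(v^+)-p_U(v^-)=\frac{\lambda\beta}{2d}\,z_v,\qquad z_v=\sum_{u\sim v}\xi_{uv}h_u.$$

Let $\psi_v\in\{\pm1\}$ be the sign of the decoder's estimate of this difference. In a successful run, the values $|z_v|$ at wrong signs sum to at most $36Nd\varepsilon/(\gamma\lambda^2)\le N\sqrt d/20$. Put $Z=\sum_v|z_v|$. Then $\sum_v\psi_vz_v\ge Z-N\sqrt d/10$ on success, and $\sum_v\psi_vz_v\ge-Z$ always.

Choose $h$ uniformly. The $z_v$ are independent sums of $d$ uniform signs, so $\operatorname{Var}Z\le Nd$. Hölder's inequality and $\mathbb Ez_v^4\le3d^2$ give $\mathbb EZ\ge N\sqrt{d/3}$. Since success has probability at least $2/3$,

$$\mathbb E\sum_v\psi_vz_v\ge\frac{\mathbb EZ}3-\sqrt{Nd}-\frac{N\sqrt d}{10}\ge\frac{N\sqrt d}{20}.$$

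For a fixed summary and fixed decoder randomness, define $w_{uv}=\mathbb E_h[h_u\psi_v]$. Bessel's inequality gives $\sum_uw_{uv}^2\le1$ for each $v$, so $\|w\|_2^2\le N$. The last display says that $\mathbb E\langle w,\xi\rangle\ge N\sqrt d/20$. Lemma 1 gives $s\ge Nd/(800\ln2)=\Omega(n/\varepsilon^2)$. ∎

## VI. Complexity Analysis

Let $s_N(n,K,\varepsilon)$ be the least size of an LFPR$_N$ scheme with error $\varepsilon$ on $K$-flat instances with at most $n$ nodes.

**Theorem 5.** *For every fixed $0<\varepsilon\le\varepsilon_0=\gamma\lambda^2/384$,*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\frac{\log s_N(n,K,\varepsilon)}{\log n}=1+\theta.$$

*The same holds for undirected graphs, and for simultaneous schemes.*

*Proof.* For fixed $K$ and every $L$, Theorem 1 bounds the inner limit by $1+\theta+1/L$.

For the converse, take $0<\theta'<\theta$, or $\theta'=0$ if $\theta=0$. For some $c>0$ and infinitely many $N$, a bipartite graph with $N$ nodes per side has at least $N^{\theta'}$ edge-disjoint induced matchings of size $\lceil cN\rceil$. When $\theta'=0$, a perfect matching suffices. Choose $k$ with $\theta'\le1-1/k$. Theorem 3(b) then requires $\Omega(N^{k(1+\theta')})$ bits on $\Theta(N^k)$ nodes, with the constant $K=O(c^{-k})$. Let $\theta'$ tend to $\theta$. ∎

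Thus, at this accuracy, summaries of size $n^{1+o(1)}$ exist for every constant $K$ if and only if $\theta=0$. Known constructions also give unconditional bounds for infinitely many $n$.

- Fischer et al. [14] construct $N^{\Omega(1/\log\log N)}$ edge-disjoint induced matchings of size $\Omega(N)$. With $k=2$, Theorem 3(b) requires $n^{1+\Omega(1/\log\log n)}$ bits for a constant $K$. Even bounded scores therefore rule out the $\tilde O(n)$ size that LFPR$_U$ attains.
- Ruzsa and Szemerédi [15] construct $\Omega(N)$ such matchings of size $Ne^{-O(\sqrt{\log N})}$. For each fixed $\delta>0$, a large $k$ then forces $n^{2-\delta}$ bits with $K=e^{O(\sqrt{\log n})}$.

**Table II. Summary size in bits, in the parameter ranges of Theorems 1–5.**

| Problem | Lower bound | Upper bound |
|---|---|---|
| LFPR$_U$, directed graphs | $\Omega(n/\varepsilon^2)$ | $O(n\varepsilon^{-2}\log^5n)$ |
| LFPR$_N$, maximum degree $d$ | $\Omega(nd)$ | $O(nd\log n)$, by adjacency lists |
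| LFPR$_N$, $K$-flat, $K\to\infty$ | exponent $1+\theta$ | exponent $1+\theta$ |

The encoder of Theorem 2 needs only $O(\log n)$ terms of the series (2), followed by sampling. Theorem 1 bounds space only, and we do not give an efficient method for finding its envelope.

## VII. Conclusion

The degree-based estimates of [2] can be made accurate on every graph, at near-linear size for fixed error, for exactly one of the two LFPR variants. For LFPR$_U$, a multilevel sample serves all attributes and has nearly optimal size. For LFPR$_N$, an attribute can direct a constant share of the walk through selected edges. A summary with small constant error must then retain essentially the whole graph in the worst case, even when ORF follows it. With bounded scores, the size exponent is set by the Ruzsa–Szemerédi problem.

The error constants in the lower bounds are small and have not been optimized. These are worst-case results, and they are consistent with the accuracy observed in [2] on real networks.
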